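# A short proof of the error bound for an improved surrogate model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kohler and Krzyżak (2021) corrected the surrogate of an imperfect simulation model by fitting a smoothing spline to its residuals on real data, and bounded the resulting $L_2$ error by empirical process theory. We give a short, self-contained proof of their theorem. It uses Taylor's formula, one linear dependence relation and a leave-one-out argument, and needs no covering numbers or tail inequalities. It also gives a sharper bound under fewer assumptions.

**MSC2020 subject classifications:** Primary 62G08; secondary 62G07.

**Keywords and phrases:** Imperfect models, $L_2$ error, leave-one-out, smoothing splines, surrogate models.

## 1. Introduction

Experiments with a technical system are usually expensive. A computer simulation provides more data, but these data carry a systematic error. One remedy is to fit a surrogate to the simulation and to spend the few real observations on estimating its error. Kennedy and O'Hagan (2001) treated this discrepancy by Bayesian methods, and Wong, Storlie and Lee (2017) by nonparametric regression.

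Kohler and Krzyżak (2021) used truncated smoothing splines in both stages. Their main result, Theorem 1 of that paper, bounds the expected squared error of the corrected surrogate for any design distribution with bounded support. Its proof goes through a general theorem on weighted regression with measurement errors. That theorem rests on a deterministic perturbation lemma, an entropy bound for Sobolev classes, two peeling arguments, and the exponential inequalities in Corollary 8.3 of van de Geer (2000) and Theorem 19.2 of Györfi et al. (2002). Versions for neural networks are due to Götz, Kersting and Kohler (2021) and Kersting and Kohler (2020). We know of no other proof of the result for splines.

We use the classical leave-one-out method instead. The relation between a spline fit and the fit with one observation deleted can be found in Craven and Wahba (1979). Closest to our argument are two earlier analyses. Zhang (2003) derived expected risk bounds for kernel methods from their stability under deletion of a point; see also Mourtada and Rosasco (2022). Mourtada, Vaškevičius and Zhivotovskiy (2021), building on Forster and Warmuth (2002), analyzed truncated linear least squares, where truncation limits the loss at points of high leverage. Leave-one-out stability was used to study the correction of a given predictor by Kuzborskij and Orabona (2013).

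These results do not apply directly, because the spline space is infinite-dimensional and its penalty vanishes on polynomials, which the design need not determine. We add two observations. First, the number of unstable design points is bounded by the dimension of the space of unpenalized polynomials, whatever the design and the sample size (Lemma 2). Second, the bound to be proved already contains the variance of the noise, so there is no need to show that the noise averages out.

The setting is the following. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$, put $m^*(x)=\mathbf E\{Y\mid X=x\}$, and let $m:\mathbb R^d\to\mathbb R$ be the simulation model. We observe

- real data $(X_i,Y_i)$ for $1\le i\le n$,
- simulated data $(X_i,m(X_i))$ for $n<i\le n+L_n$,
- further inputs $X_i$ for $n+L_n<i\le n+L_n+N_n$.

As for notation, $k$ is an integer with $2k>d$, and $W^k$ is the space of continuous functions on $\mathbb R^d$ whose weak derivatives of order $k$ are square integrable. With multi-indices $\nu\in\mathbb N_0^d$ we set
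$$
J_k^2(f)=\sum_{|\nu|=k}\frac{k!}{\nu!}\int_{\mathbb R^d}|\partial^\nu f(x)|^2\,dx .
$$
The space of polynomials on $\mathbb R^d$ of degree less than $k$ is denoted by $\Pi$, and its dimension by $D=\binom{d+k-1}{d}$. We write $T_bz=\max\{-b,\min\{z,b\}\}$. Finally, $B\subset\mathbb R^d$ is a closed ball of radius $R>0$ and volume $|B|$.

Section 2 recalls the estimate, Section 3 states the results, and Section 4 contains the proofs.

## 2. The improved surrogate model

The estimate is that of Kohler and Krzyżak (2021). Its parameters are $\lambda_{L_n},\lambda_n,\beta,\alpha_n>0$, $c_1\ge1$ and $w^{(n)}\in[0,1]$. The surrogate of $m$ is $\hat m_{L_n}=T_\beta\tilde m_{L_n}$, where $\tilde m_{L_n}$ minimizes
$$
\frac1{L_n}\sum_{i=n+1}^{n+L_n}|f(X_i)-m(X_i)|^2+\lambda_{L_n}J_k^2(f) \tag{2.1}
$$
over $W^k$. Its residuals on the real data are $\hat\epsilon_i=Y_i-\hat m_{L_n}(X_i)$. The correction is $\hat m_n^{\hat\epsilon}=T_{c_1\alpha_n}\tilde m_n^{\hat\epsilon}$, where $\tilde m_n^{\hat\epsilon}$ minimizes
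$$
\frac{w^{(n)}}n\sum_{i=1}^n|f(X_i)-\hat\epsilon_i|^2+\frac{1-w^{(n)}}{N_n}\sum_{i=1}^{N_n}f(X_{n+L_n+i})^2+\lambda_nJ_k^2(f) \tag{2.2}
$$
over $W^k$. The improved surrogate model is
$$
\hat m_n=\hat m_{L_n}+\hat m_n^{\hat\epsilon}.
$$
If a minimizer is not unique, any measurable choice based on the data entering its criterion is allowed.

## 3. Main results

We make the following assumptions.

**(A1)** $X\in B$ almost surely, and $\mathbf EY^2<\infty$.

**(A2)** $\mathbf E|Y-m^*(X)|^2\le(\alpha_n^*)^2$.

**(A3)** $m\in W^k$, $\sup_x|m(x)|\le\beta$ and $J_k^2(m)\le c_2$.

**(A4)** $m^*-m\in W^k$, $\sup_x|m^*(x)-m(x)|\le\alpha_n$ and $J_k^2(m^*-m)\le\alpha_n^2$.

These are the assumptions of Kohler and Krzyżak (2021) without their third-moment and exponential-moment conditions. Both $m$ and the distribution of $(X,Y)$ may depend on $n$.

**Theorem 1.** *Let $n,L_n,N_n\in\mathbb N$, assume (A1)–(A4), and let $\lambda_n\ge c_0/n$ and $\lambda_{L_n}\ge c_0/L_n$ for some $c_0>0$. Then*
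$$
\mathbf E|Y-\hat m_n(X)|^2\le c\left((\alpha_n^*)^2+\alpha_n^2\lambda_n+(1-w^{(n)})\alpha_n^2+\frac{\alpha_n^2}n+\lambda_{L_n}+\frac{\beta^2}{L_n}\right), \tag{3.1}
$$
*where $c$ depends only on $d,k,R,c_0,c_1,c_2$.*

This contains both assertions of the original theorem.

**Corollary 1** (Theorem 1 of Kohler and Krzyżak (2021))**.** *Let $2\le n\le L_n\le N_n$, assume (A1)–(A4), and put $\theta=2k/(2k+d)$ and $\lambda_{L_n}=c_3(\log L_n/L_n)^\theta$ with $c_3>0$. If $\lambda_n\ge(\log n)/n$, then*
$$
\begin{aligned}
\mathbf E|Y-\hat m_n(X)|^2\le c_4\Bigg(&(\alpha_n^*)^2+\alpha_n^2\lambda_n+w^{(n)}\alpha_n^2\frac{\log n}{n\lambda_n^{d/(2k)}}+\Big(\frac{\log L_n}{L_n}\Big)^\theta\\
&+(1-w^{(n)})\alpha_n^2\Big(1+\frac{\log N_n}{N_n\lambda_n^{d/(2k)}}\Big)+\frac{\alpha_n^2}{\min\{n,N_n\}}+\frac1{L_n}\Bigg).
\end{aligned} \tag{3.2}
$$
*If $w^{(n)}=1$ and $\lambda_n=c_5(\log n/n)^\theta$ with $c_5>0$, then*
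$$
\mathbf E|Y-\hat m_n(X)|^2\le c_6\max\left\{(\alpha_n^*)^2,\ \alpha_n^2\Big(\frac{\log n}n\Big)^\theta,\ \Big(\frac{\log L_n}{L_n}\Big)^\theta\right\}. \tag{3.3}
$$
*Here $c_4$ depends only on $d,k,R,\beta,c_1,c_2,c_3$, and $c_6$ only on these and $c_5$.*

**Proof.** For $l\ge2$ we have $(\log l/l)^\theta\ge(\log l)/l\ge(\log2)/l$. Hence Theorem 1 applies, with $c_0=\min\{1,c_3\}\log2$ in the first case and $c_0=\min\{c_3,c_5\}\log2$ in the second. Every term of (3.1) occurs in (3.2) up to a constant factor. To obtain (3.3), use the same inequality to absorb $\alpha_n^2/n$ and $\beta^2/L_n$. ∎

**Remark 1.** The original lower bounds on $\alpha_n$ and upper bounds on $N_n$ and $\lambda_n$ are not needed. Moreover, for $w^{(n)}=1$, $\lambda_n=1/n$ and $\lambda_{L_n}=1/L_n$, Theorem 1 improves the rate in (3.3) to
$$
(\alpha_n^*)^2+\frac{\alpha_n^2}{n}+\frac1{L_n}.
$$
The analysis of the density estimate in Corollary 1 of Kohler and Krzyżak (2021) uses the surrogate only through a bound on $\mathbf E|Y-\hat m_n(X)|^2$, so (3.1) or (3.3) can be inserted there.

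**Remark 2.** Kohler and Krzyżak state the bound on $|m|$ with a number $\beta_n\le n+L_n$. Their proof uses $|m|\le\beta$ (their condition (5.9)) and absorbs $\beta$ into the constants, as Corollary 1 does. Theorem 1 allows any $\beta=\beta_n$ and makes the dependence explicit.

Some dependence is unavoidable. Let $d=1$, $k=2$, $L_n=N_n=n\ge3$ and $\mathbf P\{X=1\}=1-\mathbf P\{X=0\}=1/n$. Fix a smooth, compactly supported $\phi$ with $|\phi|\le1$ and $\phi(x)=x$ for $|x|\le1/2$. Put
$$
m(x)=m^*(x)=\pm n\,\phi(n^{-2/3}x),\qquad Y=m(X).
$$
The assumptions hold with $\beta=n$, $c_2=J_2^2(\phi)$, $\alpha_n^*=0$ and $\alpha_n=1$. The event $\{X_1=\dots=X_{2n}=0,\ X=1\}$ has probability at least $1/(16n)$. On it the data do not depend on the sign, while $Y=\pm n^{1/3}$. So for one of the signs the expected squared error is at least $n^{-1/3}/16$, which is not $O((\log n/n)^{4/5})$.

## 4. Proofs

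### 4.1. Auxiliary results

#### 4.1.1. Approximation by polynomials

The first lemma is a standard form of Sobolev's inequality. For completeness we give the usual proof by averaged Taylor polynomials; cf. Chapter 4 of Brenner and Scott (2008).

**Lemma 1.** *Put $\kappa=(2R)^k|B|^{-1/2}/(k-d/2)$. For every $f\in W^k$ there is $p\in\Pi$ with $\sup_B|f-p|\le\kappa J_k(f)$.*

**Proof.** First let $f$ be smooth, and put $G=(\sum_{|\nu|=k}\frac{k!}{\nu!}|\partial^\nu f|^2)^{1/2}$. By the Cauchy–Schwarz inequality, the $k$-th derivative of $f$ along a vector $v$ is at most $\|v\|^kG$ in absolute value. So the Taylor polynomial $p_y\in\Pi$ of $f$ at $y\in B$ satisfies
$$
|f(x)-p_y(x)|\le(2R)^k\int_0^1t^{k-1}G(x+t(y-x))\,dt\qquad(x\in B).
$$
By the Cauchy–Schwarz inequality and a change of variables, the average of $G(x+t(y-x))$ over $y\in B$ is at most $|B|^{-1/2}t^{-d/2}J_k(f)$. Hence $p=|B|^{-1}\int_Bp_y\,dy$ has the required property.

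A general $f\in W^k$ is the uniform limit on $B$ of its mollifications, and mollification does not increase $J_k$. So the uniform distance on $B$ from $f$ to $\Pi$ is at most $\kappa J_k(f)$. It is attained because $\Pi$ is finite-dimensional. ∎

#### 4.1.2. A deterministic lemma

From now on $M=D+(D+1)^2\kappa^2/c_0$.

**Lemma 2.** *Let $x_0,\dots,x_n\in B$, not necessarily distinct. Call an index $i$ good if*
$$
f(x_i)^2\le M\Big(\sum_{j\ne i}f(x_j)^2+c_0J_k^2(f)\Big)\qquad\text{for all }f\in W^k. \tag{4.1}
$$
*Then all but at most $D$ indices are good.*

**Proof.** It suffices to find a good index in every set $S$ of $D+1$ indices. Since $\dim\Pi=D$, there are numbers $a_j$, not all zero, with $\sum_{j\in S}a_jp(x_j)=0$ for all $p\in\Pi$. Divide by a coefficient of largest absolute value, so that $a_i=1$ for some $i\in S$ and $|a_j|\le1$ for all $j\in S$. For $f\in W^k$ and $p$ as in Lemma 1,
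$$
\Big|\sum_{j\in S}a_jf(x_j)\Big|=\Big|\sum_{j\in S}a_j(f-p)(x_j)\Big|\le(D+1)\kappa J_k(f).
$$
Thus $|f(x_i)|\le\sum_{j\in S\setminus\{i\}}|f(x_j)|+(D+1)\kappa J_k(f)$, and the Cauchy–Schwarz inequality gives (4.1). ∎

### 4.2. A leave-one-out bound for penalized least squares estimates

**Theorem 2.** *Let $(X,Z),(X_1,Z_1),\dots,(X_n,Z_n)$ be i.i.d. in $B\times\mathbb R$ with $\mathbf EZ^2<\infty$. Let $q$ be a symmetric bilinear form on $W^k$ with $n\,q(f,f)\ge c_0J_k^2(f)$ for all $f$. Let $\tilde f$ be a measurably chosen minimizer over $W^k$ of*
$$
\frac1n\sum_{j=1}^n|f(X_j)-Z_j|^2+q(f,f).
$$
*Then for every $b>0$ and every $r\in W^k$ with $\sup_B|r|\le b$,*
$$
\mathbf E|T_b\tilde f(X)-r(X)|^2\le(M+2)^2\Big(\mathbf E|Z-r(X)|^2+q(r,r)\Big)+\frac{4Db^2}{n+1}.
$$

**Proof.** Put $(X_0,Z_0)=(X,Z)$. For $i=0,\dots,n$, let $f_i$ be the estimate computed by the same rule as $\tilde f$ from the $n$ pairs $(X_j,Z_j)$, $j\ne i$. Define
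$$
Q(f)=\sum_{j=0}^n|f(X_j)-Z_j|^2+n\,q(f,f).
$$
We claim that for every realization of the data
$$
\sum_{i=0}^n|T_bf_i(X_i)-r(X_i)|^2\le(M+2)^2Q(r)+4Db^2. \tag{4.2}
$$
Each summand on the left is distributed as $|T_b\tilde f(X)-r(X)|^2$. So the theorem follows from (4.2) by taking expectations and dividing by $n+1$.

To prove (4.2), fix the data. On the finite-dimensional space spanned by $r,f_0,\dots,f_n$, the nonnegative quadratic function $Q$ has a minimizer $g$. Its residuals $e_j=g(X_j)-Z_j$ satisfy $\sum_je_j^2\le Q(g)\le Q(r)$.

Let $i$ be good for $X_0,\dots,X_n$, and put $h=f_i-g$. The first-order conditions for $f_i$ and for $g$ in the direction $h$ are
$$
\sum_{j\ne i}(f_i(X_j)-Z_j)h(X_j)+n\,q(f_i,h)=0,\qquad \sum_{j=0}^ne_jh(X_j)+n\,q(g,h)=0.
$$
Subtracting them gives
$$
\sum_{j\ne i}h(X_j)^2+n\,q(h,h)=e_ih(X_i).
$$
By (4.1) the left side is at least $h(X_i)^2/M$. Hence $|h(X_i)|\le M|e_i|$. Since $|r(X_i)|\le b$ and $f_i(X_i)=h(X_i)+e_i+Z_i$, we get
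$$
|T_bf_i(X_i)-r(X_i)|\le|f_i(X_i)-r(X_i)|\le(M+1)|e_i|+|Z_i-r(X_i)|.
$$
Both vectors $(e_i)_i$ and $(Z_i-r(X_i))_i$ have Euclidean norm at most $\sqrt{Q(r)}$. By the triangle inequality, the good indices therefore contribute at most $(M+2)^2Q(r)$ to the sum in (4.2). By Lemma 2 there are at most $D$ other indices, and each contributes at most $4b^2$. ∎

### 4.3. Proof of Theorem 1

Apply Theorem 2 to (2.1), with sample size $L_n$, response $m(X)$, comparison function $m$, level $b=\beta$ and $q(f,f)=\lambda_{L_n}J_k^2(f)$. By (A3),
$$
\mathbf E|\hat m_{L_n}(X)-m(X)|^2\le(M+2)^2c_2\lambda_{L_n}+\frac{4D\beta^2}{L_n}.
$$

Now put $w=w^{(n)}$, $r=m^*-m$ and $Z=Y-\hat m_{L_n}(X)$. Since $Z-r(X)=(Y-m^*(X))+(m(X)-\hat m_{L_n}(X))$, assumption (A2) gives
$$
\eta:=\mathbf E|Z-r(X)|^2\le2(\alpha_n^*)^2+2(M+2)^2c_2\lambda_{L_n}+\frac{8D\beta^2}{L_n}. \tag{4.3}
$$
Also $Y-\hat m_n(X)=Z-\hat m_n^{\hat\epsilon}(X)$, so
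$$
\mathbf E|Y-\hat m_n(X)|^2\le2\eta+2\,\mathbf E|\hat m_n^{\hat\epsilon}(X)-r(X)|^2. \tag{4.4}
$$

Suppose first that $w<1/2$. Both $|\hat m_n^{\hat\epsilon}|$ and $|r|$ are at most $c_1\alpha_n$, so
$$
\mathbf E|\hat m_n^{\hat\epsilon}(X)-r(X)|^2\le4c_1^2\alpha_n^2\le8c_1^2(1-w)\alpha_n^2. \tag{4.5}
$$

Suppose next that $w\ge1/2$, and condition on $X_{n+1},\dots,X_{n+L_n+N_n}$. Then $\hat m_{L_n}$ is a fixed bounded function, and $(X,Z),(X_1,\hat\epsilon_1),\dots,(X_n,\hat\epsilon_n)$ are i.i.d. After division by $w$, criterion (2.2) is the criterion of Theorem 2 with
$$
q(f,f)=\frac{1-w}{wN_n}\sum_{i=1}^{N_n}f(X_{n+L_n+i})^2+\frac{\lambda_n}wJ_k^2(f).
$$
We have $n\,q(f,f)\ge c_0J_k^2(f)$, and (A4) gives $q(r,r)\le2\alpha_n^2(1-w+\lambda_n)$. Apply Theorem 2 with $b=c_1\alpha_n$ and integrate over the conditioning variables. This yields
$$
\mathbf E|\hat m_n^{\hat\epsilon}(X)-r(X)|^2\le(M+2)^2\Big(\eta+2\alpha_n^2(1-w+\lambda_n)\Big)+\frac{4Dc_1^2\alpha_n^2}n. \tag{4.6}
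$$

Inserting (4.5) or (4.6) into (4.4) and using (4.3) proves (3.1). ∎
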